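# On Determinant Maximization under Overlapping Quotas and Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give deterministic polynomial-time algorithms for choosing $k$ of $n$ items with a large determinant under many linear side constraints. The problem includes MAP inference for determinantal point processes and D-optimal design. Suppose there are lower and upper quotas on $q$ groups, and each item lies in at most $\Delta$ groups. For every $\epsilon>0$ we find exactly $k$ items whose normalized determinant is within a factor $e^{1+\epsilon}$ of the constrained optimum. Each quota is missed by at most $(2+5/\epsilon)(\Delta+1)$. The factor approaches the ratio $e$ known for the problem without quotas, and the violation depends on neither $k$, $q$ nor the dimension. For fixed $\epsilon$ we also obtain violations $O(\sqrt{\Delta\log 2q})$ and $O(\sqrt q)$. The last bound is optimal unless P = NP.

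## 1 Introduction

Determinants are a standard measure of how diverse or informative a subset of data is. The subset must often also represent several populations, or fit several budgets. Approximation algorithms are now available when such requirements form a single matroid. Quotas on just two attributes of the data already fall outside that class. This paper treats arbitrary systems of quotas and budgets, which arise in settings such as the following.

**Example 1 (Fair summarization).** A determinantal point process (DPP) scores a summary by a principal minor of a kernel matrix (Kulesza and Taskar, 2012). Celis et al. (2018) enforce fair representation through quotas on disjoint groups. With quotas on age, gender and region, each item belongs to three groups.

**Example 2 (Study recruitment).** A study selects participants so as to minimize the volume of the confidence ellipsoid of a regression. It also has recruitment targets for every site and every diagnosis.

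**Example 3 (Sensor placement).** Sensors differ in price, power and bandwidth. The budgets may allow few more sensors than there are unknown parameters.

Given vectors $v_1,\dots,v_n\in\mathbb R^d$ with Gram matrix $K$, a set $S$ of size $k$ is scored by
$$
\det K_S\quad\text{if }k\le d,\qquad\qquad \det\sum_{i\in S}v_iv_i^\top\quad\text{if }k\ge d .
$$
The score has degree $r=\min\{k,d\}$, and approximation ratios refer to its $r$th root.

Two special cases are well understood. Without quotas, the ratio $e$ is achievable (Nikolov, 2015; Singh and Xie, 2020). With quotas and $k=d$, one can find a set whose determinant is merely nonzero and which misses each quota by at most $2\Delta-1$ (Király et al., 2012). To our knowledge, it has been open whether any constant ratio is compatible with a violation that depends only on $\Delta$.

The two underlying techniques conflict. Random sampling keeps the determinant large, but typically misses a quota by about its square root. Iterative rounding of a linear program respects the quotas, but can return an almost singular set.

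We show that both guarantees can nearly be kept. For every $k$ and every $\epsilon>0$ we obtain ratio $e^{1+\epsilon}$ with violation $(2+5/\epsilon)(\Delta+1)$. The main step is a curvature bound. After a convex correction of total size at most about $(1+\epsilon)r$, the relaxed log-determinant curves upward on a subspace whose dimension is a constant fraction of the number of fractional coordinates. That subspace is large enough to run a discrepancy algorithm inside it.

## 2 Problem formulation and backgrounds

**Definition 1 (constrained determinant maximization).** The input consists of a positive semidefinite matrix $K\in\mathbb Q^{n\times n}$, integers $1\le r\le k\le n$, a rational matrix $A\in[-1,1]^{q\times n}$ with $q\ge1$, and bounds $b^-,b^+\in\mathbb Q^q$. Let
$$
D(S)=\sum_{T\subseteq S,\ |T|=r}\det K_T,\qquad 
\mathrm{OPT}=\max\{D(S):\ |S|=k,\ b^-\le A\mathbf 1_S\le b^+\}.
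$$
The *overlap* of the instance is $\Delta=\max\{1,\max_i\sum_j|a_{ji}|\}$.

Taking $r=k$ gives DPP MAP inference. Taking $r=d$ gives D-optimal design without repetitions, by the Cauchy–Binet formula. Group quotas correspond to rows with entries in $\{0,1\}$. We assume $\mathrm{OPT}>0$ and exclude the trivial case $k=n$.

**Table 1.** Polynomial-time guarantees. The last two rows take $\epsilon\le1$.

| Algorithm | Side constraints | Ratio | Violation |
|---|---|---|---|
| Nikolov (2015); Singh and Xie (2020) | none | $e$ | – |
| Laddha (2026) | one matroid | $e^{2+\epsilon}$ | $0$ |
| Lau and Zhou (2022) | budgets at least $\Omega(d/\epsilon)$ times the largest cost | $1+\epsilon$ | $0$ |
| Király et al. (2012) | overlapping quotas, $k=d$ | only $D(S)>0$ | $2\Delta-1$ |
| This paper | arbitrary | $e^{1+\epsilon}$ | $(2+5/\epsilon)(\Delta+1)$ |
| This paper | arbitrary | $e^{1+\epsilon}$ | $O(\sqrt{\Delta\log 2q}/\epsilon)$ |
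| This paper | arbitrary | $e^{1+\epsilon}$ | $O(\sqrt q/\epsilon)$ |

**Definition 2 (ratio and violation).** An algorithm has *ratio* $\gamma$ and *violation* $v$ if it returns a set $S$ with $|S|=k$ such that
$$
D(S)\ge\gamma^{-r}\,\mathrm{OPT},\qquad b^--v\mathbf 1\le A\mathbf 1_S\le b^++v\mathbf 1 .
$$

### 2.1 Related work

Determinant maximization without side constraints is NP-hard to approximate within some constant ratio greater than one (Di Summa et al., 2015). Under matroid constraints, Nikolov and Singh (2016), Anari and Oveis Gharan (2017) and Madan et al. (2020) developed relaxations based on the capacity of a polynomial. Our relaxation belongs to this family. Brown et al. (2022) obtained ratio $d^{O(1)}$ for all matroids. Constant ratios were then obtained for partition matroids by Sun and Vondrák (2026) and Bansal and Xu (2026), and for general matroids by Laddha (2026).

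Closest in method are Bansal and Xu (2026), who round through a continuous process driven by a potential, and the iterative rounding approach to matroids in arXiv:2612.11506. Overlapping quotas do not form a matroid. One can make each membership pattern into its own group, but there may be as many patterns as items.

Lau and Zhou (2022) handle many budgets, provided each is large relative to the dimension. Celis et al. (2017) sample from DPPs under a constant number of linear constraints written in unary. Dimension counts that limit the number of fractional weights in a relaxed design appear in Wang et al. (2017) and Madan et al. (2020). Those counts use first-order conditions and leave $O(d^2)$ fractional weights. Ours uses the Hessian and leaves two.

We borrow two further tools. The correction $(1-a)\log(1-a)$ is the Bethe term of Gurvits (2011) and Anari and Oveis Gharan (2017). Our rules for the side constraints adapt the argument of Beck and Fiala (1981) and the exponential weights of Levy et al. (2017), which recover bounds of Spencer (1985) and Bansal et al. (2016). Bansal and Nagarajan (2016) run such methods alongside matroid constraints and linear costs. The new ingredient that admits a determinant objective is Lemma 5.

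### 2.2 Notations

Logarithms are natural, $0\log0=0$ and $0/0=0$. We write $z^T=\prod_{i\in T}z_i$ and $x(F)=\sum_{i\in F}x_i$. The rows of $A$ are $a_1,\dots,a_q$, and $\mathrm{Id}$ is the identity matrix. Constants in $O(\cdot)$ are absolute. "Polynomial" means polynomial in the input length, in $\epsilon+1/\epsilon$, and in $1/\zeta$ when a tolerance $\zeta$ is present.

## 3 Methods and main results

The algorithm solves a concave program and then rounds its solution by a walk with small steps. Deferred proofs are in Sec. 5.

### 3.1 Continuous relaxation

Let $f(z)=\sum_{|T|=r}\det(K_T)\,z^T$, so that $D(S)=f(\mathbf 1_S)$. Define
$$
\mathcal P=\{(x,\alpha):\ 0\le\alpha\le x\le\mathbf 1,\ x([n])=k,\ \alpha([n])=r\},
$$
$$
\mathcal C(\alpha)=\inf_{\theta\in\mathbb R^n}\{\log f(e^\theta)-\langle\alpha,\theta\rangle\},\qquad 
G(x,\alpha)=\mathcal C(\alpha)+\sum_i\alpha_i\log x_i .
$$
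Here $x_i$ is the fractional decision to select item $i$, and $\alpha_i$ is its share of the degree $r$. The relaxation is
$$
\max\{G(x,\alpha):\ (x,\alpha)\in\mathcal P,\ b^-\le Ax\le b^+\}.\tag{1}
$$
We use two standard facts.

**Fact 3.1.** The function $\log f$ is concave on $\mathbb R^n_{\ge0}$. For $z>0$, draw $T$ with probability $\det(K_T)z^T/f(z)$. The mean $p$ and covariance $\Sigma$ of $\mathbf 1_T$ satisfy
$$
-p_ip_j\le\Sigma_{ij}\le0\ \ (i\ne j),\qquad \Sigma\preceq\mathrm{diag}(p),\qquad\Sigma\preceq\mathrm{diag}(\mathbf 1-p).
$$

**Fact 3.2.** The function $G$ is concave on $\mathcal P$, and the value of (1) is at least $\log\mathrm{OPT}$.

A small perturbation lets us assume $K\succ0$ (Appendix B). We can then compute a polynomially bounded $\Lambda\ge1$ such that $f(\mathbf 1)\le e^\Lambda$ and $\det K_T\ge e^{-\Lambda}$ whenever $|T|=r$. On $\mathcal P$,
$$
|\mathcal C(\alpha)|\le\Lambda,\qquad-\Lambda-n\le G(x,\alpha)\le\Lambda.\tag{2}
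$$
The upper bounds follow by taking $\theta=0$. The lower bounds follow from $\max_T\theta(T)\ge\langle\alpha,\theta\rangle$ and $\alpha_i\log x_i\ge x_i\log x_i\ge-1$.

**Proposition 3.** For $K\succ0$ and $\zeta\in(0,1)$, one can compute in polynomial time a rational point $(x,\alpha)\in\mathcal P$ with $G(x,\alpha)\ge\log\mathrm{OPT}-\zeta$ and $b^--\zeta\mathbf 1\le Ax\le b^++\zeta\mathbf 1$.

### 3.2 Rounding along directions of positive curvature

**Theorem 4.** Let $(x,\alpha)\in\mathcal P$ be rational, $\epsilon>0$ and $\zeta\in(0,1)$. A deterministic polynomial-time algorithm finds a set $S$ of size $k$ with
$$
\log D(S)\ \ge\ G(x,\alpha)-(1+\epsilon)\sum_i\frac{\alpha_i^2}{x_i}-\zeta
$$
and
$$
\|A(\mathbf 1_S-x)\|_\infty\le\Big(2+\frac4\epsilon\Big)\min\Big\{\Delta+1,\ O\big(\sqrt{\Delta\log2q}\big),\ O(\sqrt q)\Big\}+\zeta .\tag{3}
$$

Since $\alpha\le x$, the sum $\sum_i\alpha_i^2/x_i$ is at most $r$.

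We first fix the parameters. Let $N_0$ be a large absolute constant, and set
$$
N=\big\lceil q+\Lambda+(3+\epsilon)n+1/\epsilon+N_0/\zeta\big\rceil,\qquad \eta=\frac1{2+4/\epsilon},
$$
$$
\beta=\epsilon+N^{-2},\qquad\tau_1=N^{-4},\qquad\tau_0=N^{-14},\qquad\rho=N^{-104}.
$$
The step length is $h=N^{-C_0}$ for a sufficiently large absolute constant $C_0$. Exponents written as $O(1)$ never depend on $C_0$.

The algorithm begins by mixing its input with $u=(\frac kn\mathbf 1,\frac rn\mathbf 1)\in\mathcal P$, giving $u$ weight $\tau_1$. It then fixes the ratios
$$
c_i=\alpha_i/x_i\in[N^{-5},1].
$$
From then on $\alpha_i$ means $c_ix_i$ at the current $x$.

Items are divided into an accepted set $I$, a rejected set $Z$ and an active set $F$. Only active coordinates move. Write $J=F\cup Z$ and $m=|F|$. With $\ell(a)=(1-a)\log(1-a)$, define
$$
\mathcal C_I(\alpha)=\min_{\theta\in\mathbb R^J}\Big\{\log f(e^\theta,\mathbf 1_I)-\langle\alpha_J,\theta\rangle+\frac\rho2\|\theta\|_2^2\Big\},\tag{4}
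$$
$$
\varphi_i(x_i)=c_ix_i\log x_i+(1+\beta)\big[\ell(c_ix_i)-x_i\ell(c_i)\big].
$$
The potential is
$$
\Psi_I(x)=\mathcal C_I(\alpha)+\sum_{i=1}^n\varphi_i(x_i)+N^{-2}\|x\|_2^2 .
$$
The bracket in $\varphi_i$ is nonpositive because $\ell$ is convex and $\ell(0)=0$. Hence $\varphi_i\le0$ and $\Psi_I\le\Lambda+1\le N$. Accepting item $i$ restricts the minimum in (4) to $\theta_i=0$, so it cannot decrease the potential. Rejecting an item leaves the potential unchanged.

> **Figure 1: The rounding walk.**
>
> 1. Replace $(x,\alpha)$ by $(1-\tau_1)(x,\alpha)+\tau_1u$ and fix $c$. Set $F=[n]$ and $I=Z=\emptyset$.
> 2. Move each $i\in F$ with $x_i\ge1-\tau_1$ to $I$, and each $i\in F$ with $x_i\le\tau_0$ to $Z$.
> 3. If $m\ge3$, take the subspaces $E$ of Lemma 5 and $L$ of Lemma 6. Choose a unit vector $\delta\in E\cap L$ with $\langle\nabla\Psi_I(x),\delta\rangle\ge0$. Set $x\leftarrow x+h\delta$ and return to step 2.
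> 4. Among sets of size $k$ with $I\subseteq S\subseteq I\cup F$, output one that maximizes $D(S)$.

The analysis rests on three lemmas. The first supplies many directions in which the potential curves upward.

**Lemma 5.** Suppose $m\ge3$ and $\Psi_I(x)\ge-N$ at the start of step 3. There is a subspace $E\subseteq\mathbb R^F$ with $\dim E\ge\max\{2,\eta m\}$ such that
$$
\delta^\top\nabla^2\Psi_I(x)\,\delta\ge2N^{-2}\|\delta\|_2^2\qquad\text{for all }\delta\in E.
$$
Within distance $\tau_0/2$ of $x_F$, the first three derivatives of $\Psi_I$ in the active coordinates are bounded by $N^{O(1)}$.

The second shows that the side constraints use up fewer directions than that.

**Lemma 6.** There is a rule that, in step 3, specifies a subspace $L\subseteq\{\delta\in\mathbb R^F:\delta(F)=0\}$ of codimension less than $\max\{2,\eta m\}$ in $\mathbb R^F$. If the walk follows the rule and takes at most $4N^3h^{-2}$ steps, its output satisfies (3).

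The third converts the final potential into a determinant.

**Lemma 7.** Step 4 is well defined, and its output satisfies $\log D(S)\ge\Psi_I(x)-O(1/N)$.

**Proof of Theorem 4.** We have $\mathcal C_\emptyset\ge\mathcal C$. The inequalities $-a\le\ell(a)\le-a(1-a)$ give $\ell(\alpha_i)-x_i\ell(c_i)\ge-\alpha_ic_i$. After step 1, therefore,
$$
\Psi_\emptyset(x)\ \ge\ G(x,\alpha)-(1+\beta)\sum_i\frac{\alpha_i^2}{x_i}\ \ge\ -N.\tag{5}
$$
The middle expression is concave on $\mathcal P$ and bounded by $N$ in absolute value. The mixing in step 1 thus lowers it by at most $2N\tau_1$. Replacing $\beta$ by $\epsilon$ changes it by at most $1/N$.

As long as $\Psi_I\ge-N$, Lemmas 5 and 6 give $E\cap L\ne\{0\}$. The gradient condition is met by choosing the sign of $\delta$. By Taylor's theorem, the step raises the potential by at least
$$
N^{-2}h^2-N^{O(1)}h^3\ \ge\ \tfrac12N^{-2}h^2 .
$$
By induction the potential never decreases and stays in $[-N,N]$. The walk therefore stops within $4N^3h^{-2}$ steps. Lemma 6 gives (3), and Lemma 7 with (5) gives the bound on $D(S)$. Appendix B implements the steps in finite precision. ∎

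### 3.3 Approximation guarantee and hardness

**Theorem 8.** For every $\epsilon>0$, constrained determinant maximization has a deterministic polynomial-time algorithm with ratio $e^{1+\epsilon}$ and violation
$$
\Big(2+\frac5\epsilon\Big)\min\Big\{\Delta+1,\ O\big(\sqrt{\Delta\log2q}\big),\ O(\sqrt q)\Big\}.
$$

**Proof.** Let $\zeta=\min\{\epsilon,1/\epsilon\}/100$. Apply Proposition 3, and then Theorem 4 with $0.9\epsilon$ in place of $\epsilon$. Including the perturbation of $K$, the loss in $\log D$ is at most $(1+0.9\epsilon)r+3\zeta\le(1+\epsilon)r$. The additional violation $2\zeta$ is absorbed because $4/0.9<4.5$. ∎

Some violation is unavoidable, whatever the ratio.

**Theorem 9.** Unless P = NP, no polynomial-time algorithm returns a set of size $k$ with $D(S)>0$, on all instances with $\mathrm{OPT}>0$, under any one of the following requirements:

(a) violation $0$, for group quotas with $\Delta=2$;

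(b) violation $c\sqrt q$, for group quotas, where $c>0$ is an absolute constant;

(c) any fixed violation, for disjoint groups, when $S$ and the optimum must also be bases of a given partition matroid.

Since $\Delta\le q$, part (b) also rules out a general bound of $c\sqrt\Delta$. For fixed $\epsilon$, Theorem 8 is therefore optimal in $q$, and optimal in $\Delta$ up to the factor $\sqrt{\log2q}$. Part (c) shows that its exact cardinality constraint cannot be replaced by a general matroid.

### 3.4 Interpretable examples

**Identity kernel.** Let $K=\mathrm{Id}$, $k=r$ and $(x,\alpha)=u$. Every set of size $k$ has $D(S)=1$. As $n\to\infty$,
$$
G(u)=\log\binom nr+r\log\frac rn\ \longrightarrow\ \log\frac{r^r}{r!}=r-O(\log 2r).
$$
So the coefficient $1+\epsilon$ in Theorem 4 cannot be replaced by a constant below one.

**Designs with small leverage.** Let $r=d\le k$. Let $x$ be a fractional design of total weight $k$ that meets the quotas, with $M=\sum_ix_iv_iv_i^\top\succ0$. Suppose $v_i^\top M^{-1}v_i\le\bar c\le1$ on its support.

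The marginals in Fact 3.1 at $z=x$ are $\alpha_i=x_iv_i^\top M^{-1}v_i$. Jensen's inequality gives $G(x,\alpha)\ge\log\det M$, and $\sum_i\alpha_i^2/x_i\le\bar cd$. Theorem 4 then yields
$$
\det\Big(\sum_{i\in S}v_iv_i^\top\Big)^{1/d}\ \ge\ e^{-(1+\epsilon)\bar c-\zeta}\det(M)^{1/d}.
$$
If $\bar c=O(d/k)$, taking $\epsilon=1$ and $\zeta=1/(2k)$ gives efficiency $1-O(d/k)$ with violation $O(\Delta)$.

### 3.5 Extensions

#### 3.5.1 Budgets of any size

**Corollary 10.** Fix $q$ and $\epsilon\in(0,1]$. Consider maximizing $\det\sum_{i\in S}v_iv_i^\top$ subject to $w_j(S)\le B_j$ for $j\in[q]$, with nonnegative costs and positive budgets. In polynomial time one can find $S$ with ratio $e^{1+\epsilon}$ and $w_j(S)\le(1+\epsilon)B_j$ for all $j$.

**Proof.** Let $\vartheta=\epsilon^2/(14q)$, and call item $i$ expensive if $w_{ji}>\vartheta B_j$ for some $j$. An optimal set contains at most $q/\vartheta$ expensive items. Enumerate its size and its set $H$ of expensive items.

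Delete the other expensive items, set the costs of $H$ to zero, and subtract their original costs from the budgets. The rows $w_j/(\vartheta B_j)$, with $B_j$ the original budget, now have entries in $[0,1]$, and $\Delta\le q$. For the correct guess, Theorem 8 exceeds budget $j$ by at most $(7/\epsilon)(2q)\vartheta B_j=\epsilon B_j$. Return the best output that meets the enlarged budgets. ∎

#### 3.5.2 Strongly Rayleigh weights

The proofs use $K$ only through Fact 3.1, the bound $\Lambda$ and evaluations of $f$. Theorems 4 and 8 therefore hold for any positive weights on $r$-sets with a real stable generating polynomial. The algorithm needs an evaluation oracle, and its running time is also polynomial in $\Lambda$.

## 4 Discussion

### 4.1 The trade-off between ratio and violation

As $\epsilon\to0$ the ratio tends to $e$. As $\epsilon\to\infty$ the violation tends to $2\Delta+2$, close to the bound of Király et al. (2012). We do not know whether ratio exactly $e$ is possible with violation $O(\Delta)$. We also leave open whether the factor $\sqrt{\log 2q}$ can be removed.

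### 4.2 Exact budgets, sampling and running time

Corollary 10 enlarges the budgets, and we do not settle whether a single budget can be met exactly at a constant ratio. Our results concern optimization and do not give a sampler for the constrained DPP. The parameters were chosen to keep the error analysis short, so the running time is a polynomial of very high degree.

## 5 Proofs

### 5.1 Proof of facts in Sec. 3.1

**Proof of Fact 3.1.** A real polynomial is *real stable* if it has no zero with all coordinates in the open upper half-plane. We use three published results:

- The generating polynomial $f$ of a DPP conditioned on its size is real stable (Borcea et al., 2009).
- A distribution with a real stable generating polynomial has nonpositive pairwise covariances under every positive reweighting $z$ (Borcea et al., 2009).
- A homogeneous real stable polynomial with nonnegative coefficients is log-concave on the nonnegative orthant (Gårding, 1959).

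The bound $\Sigma_{ij}\ge-p_ip_j$ is immediate. Direct differentiation gives
$$
\mathrm{diag}(z)\,\nabla^2\log f(z)\,\mathrm{diag}(z)=\Sigma-\mathrm{diag}(p),
$$
so $\Sigma\preceq\mathrm{diag}(p)$. The polynomial $z^{[n]}f(1/z)$ is also homogeneous and real stable, since $z\mapsto-1/z$ preserves the upper half-plane. It generates the complement of $T$, which has mean $\mathbf 1-p$ and covariance $\Sigma$. The same identity gives the last bound. ∎

**Proof of Fact 3.2.** Substitute $e^{\theta_i}=\alpha_ie^{-s_i}$, letting $\theta_i\to-\infty$ where $\alpha_i=0$. Then
$$
G(x,\alpha)=\inf_s\big\{\log f\big((\alpha_ie^{-s_i})_i\big)+\langle\alpha,s\rangle\big\}+\sum_i\alpha_i\log\frac{x_i}{\alpha_i}.
$$
The first term is an infimum of concave functions, and the second is jointly concave.

Let $S$ be optimal. Draw an $r$-set $T\subseteq S$ with probability $\det(K_T)/D(S)$, and let $\alpha=\mathbb E\mathbf 1_T$. Jensen's inequality gives $\log f(e^\theta)\ge\log D(S)+\langle\alpha,\theta\rangle$ for all $\theta$. Hence $G(\mathbf 1_S,\alpha)\ge\log D(S)$. ∎

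### 5.2 Proof of Lemma 5

**Derivatives.** Let $\theta$ be the minimizer in (4). Let $p$ and $\Sigma$ be as in Fact 3.1 at $z=(e^\theta,\mathbf 1_I)$. Stationarity and implicit differentiation give
$$
p_J+\rho\theta=\alpha_J,\qquad\nabla\mathcal C_I=-\theta,\qquad\nabla^2\mathcal C_I=-(\Sigma_{JJ}+\rho\,\mathrm{Id})^{-1}.
$$
The hypothesis implies $\mathcal C_I\ge-N-1$. Comparing with the point $0$ in (4) and using strong convexity, we get $\frac\rho2\|\theta\|_2^2\le\Lambda+N+1\le2N$. Therefore
$$
\|p_J-\alpha_J\|_2\le2\sqrt{\rho N}\le N^{-51}.\tag{6}
$$
The minimizer is $\rho^{-1}$-Lipschitz in $\alpha_J$. The derivatives of $\Sigma$ in $\theta$ are third central moments of indicator variables, so they are bounded. Thus the first three derivatives of $\mathcal C_I$ are $N^{O(1)}$ near the current point. The same holds for $\varphi_i$ on $[\tau_0/2,1-\tau_1/2]$. This proves the last claim of the lemma.

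**Reduction to an eigenvalue count.** For $i\in F$ we have $\varphi_i''(x_i)=c_i^2/t_i$, where
$$
t_i=\frac{\alpha_i(1-\alpha_i)}{1+\beta\alpha_i}.
$$
Let
$$
W=\Sigma_{FF}-\Sigma_{FZ}(\Sigma_{ZZ}+\rho\,\mathrm{Id})^{-1}\Sigma_{ZF}.
$$
By block inversion, the Hessian of $\Psi_I$ in the active coordinates is
$$
\mathrm{diag}(c_F)\Big[\mathrm{diag}(t)^{-1}-(W+\rho\,\mathrm{Id})^{-1}\Big]\mathrm{diag}(c_F)+2N^{-2}\mathrm{Id}.
$$
By Lemma 11(b), it suffices to show that $W-\mathrm{diag}(t)$ has at least $\max\{2,\eta m\}$ nonnegative eigenvalues.

**Properties of $W$.** Since $W\preceq\Sigma_{FF}$, Fact 3.1 gives
$$
W\preceq\mathrm{diag}(p_F),\qquad W\preceq\mathrm{diag}(\mathbf 1-p_F).\tag{7}
$$
A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. Applying this to $\Sigma_{ZZ}+\rho\,\mathrm{Id}$ shows that $W$ has nonpositive off-diagonal entries.

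Next we estimate its diagonal. By (6), $p(Z)\le2N^{-13}$. The matrix $\mathrm{diag}(p_Z)-\Sigma_{ZZ}$ is positive semidefinite with diagonal entries $p_j^2$. After scaling on both sides by $\mathrm{diag}(p_Z)^{-1/2}$, its trace is $p(Z)\le\frac12$. Hence $\Sigma_{ZZ}\succeq\frac12\mathrm{diag}(p_Z)$, and
$$
0\le\Sigma_{ii}-W_{ii}\le2\sum_{j\in Z}\frac{(p_ip_j)^2}{p_j}=2p_i^2\,p(Z).
$$
Active items have $\alpha_i\ge N^{-19}$, so (6) gives $|p_i-\alpha_i|\le N^{-13}\alpha_i^2$. Consequently
$$
W_{ii}=\alpha_i(1-\alpha_i)+O(N^{-13}\alpha_i^2).\tag{8}
$$

**At least $\eta m$ eigenvalues.** Let $U$ be either $p_F$ or $\mathbf 1-p_F$. We have $\alpha_i-t_i\ge\alpha_i^2$ and $1-\alpha_i-t_i\ge(1-\alpha_i)^2$. Both are at least $N^{-8}\alpha_i^2$, so $U_i>t_i$.

By (7), Lemma 11(a) applies with $P=\mathrm{diag}(U)-W$ and $\Gamma=\mathrm{diag}(U-t)$. It shows that the number of nonnegative eigenvalues of $W-\mathrm{diag}(t)$ is at least
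$$
m-\sum_{i\in F}\frac{U_i-W_{ii}}{U_i-t_i}=\sum_{i\in F}\frac{W_{ii}-t_i}{U_i-t_i}.\tag{9}
$$
Write $a=\alpha_i$. By (8) and the bounds on the denominators, the $i$th summand for the two choices of $U$ equals, up to $O(N^{-5})$,
$$
\frac{a(1-a)-t_i}{a-t_i}=\frac{\beta(1-a)}{1+\beta}
\qquad\text{and}\qquad
\frac{a(1-a)-t_i}{1-a-t_i}=\frac{\beta a^2}{1-a+\beta a}.
$$
By the Cauchy–Schwarz inequality, their sum satisfies
$$
\beta\left[\frac{(1-a)^2}{(1+\beta)(1-a)}+\frac{a^2}{1-a+\beta a}\right]\ \ge\ \frac\beta{2(1-a)+\beta}\ \ge\ \frac{\beta}{2+\beta}\ \ge\ 2\eta+N^{-4}.
$$
Averaging (9) over the two choices of $U$ gives at least $\eta m$ nonnegative eigenvalues.

**At least two eigenvalues.** We have
$$
a(1-a)-t_i=\frac{\beta a^2(1-a)}{1+\beta a}\ge\tfrac12N^{-6}a^2 .
$$
By (8), the diagonal of $W-\mathrm{diag}(t)$ is therefore nonnegative. Its other entries are nonpositive and $m\ge3$, so Lemma 11(c) applies. ∎

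### 5.3 Proof of Lemma 6

We give one rule for each term of the minimum in (3), and use the rule with the smallest bound. Every rule imposes $\delta(F)=0$. To *hold* row $j$ is to impose $\langle a_j,\delta\rangle=0$.

The initial mixing changes each row value by at most $n\tau_1$. So does rounding all inactive coordinates to $0$ or $1$. The term $\zeta$ covers both changes.

**The bound $(\Delta+1)/\eta$.** Let $b=(\Delta+1)/\eta$, and hold row $j$ while $\sum_{i\in F}|a_{ji}|>b$. If no row is held, the codimension is one. Otherwise $m>b$, and fewer than $m\Delta/b$ rows are held. The codimension is then less than $m\Delta/b+m/b=\eta m$. Once a row is no longer held, the coordinates active at that time can change its value by at most $b$.

**Exponential weights.** Let $\kappa=8/\eta$. The other two rules impose only $\delta(F)=0$ once $m\le\kappa$. This adds at most $\kappa$ to the violation, so we consider $m>\kappa$.

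For $0<\lambda\le1/\kappa$ and $\sigma=\pm1$, let
$$
R_{j\sigma}(x)=\sigma\lambda\langle a_j,x\rangle+\kappa\lambda^2\sum_ia_{ji}^2\,x_i(1-x_i).
$$
A rule may start to *track* row $j$ at an iterate $y_j$, whose active set we call $F_j$. Define
$$
w_{j\sigma}=e^{R_{j\sigma}(x)-R_{j\sigma}(y_j)},\qquad\Phi(x)=\sum_{j\text{ tracked}}\ \sum_{\sigma}w_{j\sigma}.
$$
On the active coordinates, $\nabla^2\Phi=P-\Gamma$, where
$$
P=\sum_{j,\sigma}w_{j\sigma}\nabla R_{j\sigma}\nabla R_{j\sigma}^\top,\qquad
\Gamma=2\kappa\lambda^2\sum_{j,\sigma}w_{j\sigma}\,\mathrm{diag}(a_{ji}^2)_{i\in F}.
$$
Since $|\partial_iR_{j\sigma}|\le2\lambda|a_{ji}|$, we have $P_{ii}\le(2/\kappa)\Gamma_{ii}$. Coordinates with $\Gamma_{ii}=0$ give zero rows and can be ignored. By Lemma 11(a), $\nabla^2\Phi$ has at most $2m/\kappa=\eta m/4$ positive eigenvalues.

We require $\delta$ to be orthogonal to their eigenvectors and to $\nabla\Phi$. While $\Phi\le3q$, a step then raises $\Phi$ by at most $N^{O(1)}h^3$. All steps together raise it by at most $1$, and each newly tracked row adds $2$. So $\Phi\le3q$ throughout. Since $0\le x_i(1-x_i)\le\frac14$, this implies
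$$
\sum_{j\text{ tracked}}\exp\Big(\lambda|\langle a_j,x-y_j\rangle|-\frac{\kappa\lambda^2}4\sum_{i\in F_j}|a_{ji}|\Big)\le3q.\tag{10}
$$
If at most $\eta m/4$ rows are also held, the total codimension is at most $\eta m/2+2$. This is less than $\eta m$ because $\eta m>8$.

**The bound $O(\sqrt{\Delta\log2q}/\eta)$.** If $\Delta<\log2q$, the first rule suffices. Otherwise take $\lambda=\kappa^{-1}\sqrt{\log(2q)/\Delta}$. Hold row $j$ while $\sum_{i\in F}|a_{ji}|>\kappa\Delta/2$, and track it afterwards. At most $2m/\kappa=\eta m/4$ rows are held. By (10),
$$
|\langle a_j,x-y_j\rangle|\le\frac{\log3q}\lambda+\frac{\kappa^2\lambda\Delta}8=O\big(\kappa\sqrt{\Delta\log2q}\big).
$$

**The bound $O(\sqrt q/\eta)$.** While $m>\kappa q$, hold all rows. The codimension is at most $q+1<\eta m$.

Afterwards, work in stages. A stage starts at a point $y$ with $m_0\in(\kappa,\kappa q]$ active coordinates, and ends when $m\le\max\{m_0/2,\kappa\}$. At its start, reset $\Phi$ and track all rows from $y$, with $\lambda=(\kappa m_0)^{-1/2}$. Hold row $j$ whenever
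$$
|\langle a_j,x-y\rangle|\ \ge\ \sqrt{\kappa m_0}\,\log\frac{4\kappa q}{m_0}.\tag{11}
$$
By (10), the number of held rows is at most $3e^{1/4}m_0/(4\kappa)\le m_0/\kappa\le\eta m/4$.

During the stage, a row value changes by at most the right side of (11) plus $h\sqrt n$. Each interval $(2^{-s-1}\kappa q,\,2^{-s}\kappa q]$ contains at most one value of $m_0$. The total change is therefore
$$
O\Big(\kappa\sqrt q\sum_{s\ge0}(s+3)2^{-s/2}\Big)=O(\kappa\sqrt q).\qquad∎
$$

### 5.4 Proof of Lemma 7

Let $k'=k-|I|$. The walk preserves $x([n])=k$, so $|x(F)-k'|=O(N^{-3})$. Hence $0\le k'\le m\le2$, and step 4 is well defined.

Let $g(z_F)$ be $f$ with the variables in $I$ set to one and those in $Z$ set to zero. We claim that every $\theta\in\mathbb R^F$ with $\|\theta\|_\infty=O(N)$ satisfies
$$
\Psi_I(x)\le\log g(e^\theta)+\sum_{i\in F}\big[\alpha_i(\log x_i-\theta_i)+\ell(\alpha_i)-x_i\ell(c_i)\big]+O(1/N).\tag{12}
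$$
To see this, extend $\theta$ by the value $-\Theta$ on $Z$ and substitute it into (4). Since $|I\cup F|\ge r$, we have $g(e^\theta)\ge e^{-O(N)}$. The monomials that meet $Z$ contribute at most $e^{O(N)-\Theta}$. For a suitable $\Theta=O(N)$, they change the logarithm by at most $1/N$.

The terms $\Theta\alpha(Z)$, $\frac\rho2\|\theta\|_2^2$ and $N^{-2}\|x\|_2^2$ are all $O(1/N)$. The other terms omitted from (12) are nonpositive. This proves the claim, and three cases remain.

**Case $k'=m$.** Take $\theta=0$. Then $g(\mathbf 1)=D(S)$, and the sum in (12) is nonpositive.

**Case $k'=0$.** Take $\theta=-3N\mathbf 1$. Then $g(e^\theta)\le D(I)+e^{\Lambda-3N}\le(1+e^{-N})D(I)$. The sum in (12) is at most $3Nx(F)=O(N^{-2})$.

**Case $k'=1$ and $m=2$.** Relabel so that $F=\{1,2\}$, and write
$$
g=g_0+g_1z_1+g_2z_2+g_{12}z_1z_2 .
$$
Then $D(S)=M:=g_0+\max\{g_1,g_2\}$. Since $|I|\ge r-1$, we have $g_1,g_2\ge e^{-\Lambda}$. The inequality $\Sigma_{12}\le0$ of Fact 3.1, in the limit $z_Z\to0$, gives $g_0g_{12}\le g_1g_2$.

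If $g_0=0$, replace it by $e^{-3\Lambda-N}$. This increases $g$, preserves the last inequality, and changes $\log M$ by at most $e^{-N}$. Now set
$$
w=\frac{g_0}M,\qquad s=\frac w{1-w},\qquad e^{\theta_i}=\frac{s\,\alpha_i}{1-\alpha_i}.
$$
Both $|\log w|$ and $\|\theta\|_\infty$ are $O(N)$. Each of $sg_1$, $sg_2$ and $s^2g_{12}$ is at most $g_0$, so
$$
g(e^\theta)\le\frac{g_0}{(1-\alpha_1)(1-\alpha_2)}.
$$
Substituting into (12) and using $\alpha_i=c_ix_i$ gives
$$
\Psi_I(x)\le\log M+(1-x_1-x_2)\log w-\sum_{i=1}^2x_i\Big[c_i\log\frac{c_i}{1-w}+(1-c_i)\log\frac{1-c_i}w\Big]+O(1/N).
$$
Each bracket is a Kullback–Leibler divergence and is therefore nonnegative. The second term is $O(N^{-2})$. ∎

### 5.5 Proof of Theorem 9

All three reductions use standard basis vectors of $\mathbb R^d$ and take $k=r=d$. Thus $D(S)>0$ exactly when $S$ uses each basis vector once.

**(a)** Start from an instance of three-dimensional matching. Each triple $(i,j,l)\in[d]^3$ in the instance becomes an item with vector $e_i$. Impose a quota of exactly one for each value of $j$ and for each value of $l$. Feasible sets with $D(S)>0$ are the perfect matchings.

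**(b)** The discrepancy of sets $B_1,\dots,B_q\subseteq[d]$ is $\min_{\chi\in\{\pm1\}^d}\max_j|\chi(B_j)|$. Charikar et al. (2011) prove that, for $q=O(d)$, it is NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt d)$.

Create items $(i,+)$ and $(i,-)$, both with vector $e_i$. Give the group $\{(i,+):i\in B_j\}$ a quota of exactly $|B_j|/2$. A set with $D(S)>0$ defines a coloring whose discrepancy is twice the violation of $S$. For small $c$, violation $c\sqrt q$ would distinguish the two cases.

**(c)** Take the same set system and an integer $H\ge2$. For each element $i$, build a separate cycle with $2Hq$ edges, viewed as a bipartite graph. The items are the edges, and the dimension is now the number of left vertices. Each edge receives the basis vector of its left endpoint. The matroid requires one edge at each right vertex.

A base with $D(S)>0$ is then a perfect matching. On each cycle it takes either all even edges or all odd edges. For each $j$ with $i\in B_j$, put $H$ even edges of cycle $i$ into group $j$, using no edge twice. Give group $j$ a quota of exactly $H|B_j|/2$. Such a base has violation less than $H/2$ exactly when its coloring has discrepancy zero. ∎

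## Appendix A. Technical lemmas

**Lemma 11.** All matrices below are real and symmetric.

(a) If $P\succeq0$ and $\Gamma\succ0$ is diagonal, then $P-\Gamma$ has at most $\sum_iP_{ii}/\Gamma_{ii}$ positive eigenvalues.

(b) If $X,Y\succ0$, then $X-Y$ and $Y^{-1}-X^{-1}$ have equally many nonnegative eigenvalues.

(c) A matrix of order at least three with nonnegative diagonal and nonpositive off-diagonal entries has at least two nonnegative eigenvalues.

**Proof.** (a) By Sylvester's law of inertia, we are counting the eigenvalues of $\Gamma^{-1/2}P\Gamma^{-1/2}\succeq0$ that exceed one. Their number is at most the trace.

(b) Both counts equal the number of eigenvalues of $Y^{-1/2}XY^{-1/2}$ that are at least one.

(c) By interlacing and monotonicity, it suffices to treat $-B$, where $B$ is a nonnegative $3\times3$ matrix with zero diagonal. The eigenvalues $\mu_1\ge\mu_2\ge\mu_3$ of $B$ sum to zero. The Perron–Frobenius theorem gives $\mu_1\ge|\mu_3|$, so $\mu_2\le0$. ∎

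## Appendix B. Optimization methods

**Reduction to $K\succ0$.** Replace $K$ by $K+\omega\,\mathrm{Id}$ with $0<\omega\le1$. This does not decrease $G$ or $\mathrm{OPT}$, and it raises each $D(S)$ by at most $\omega2^{\mathrm{poly}}$.

The lower bounds on $D(S)$ claimed in Theorems 4 and 8 are either zero or at least $2^{-\mathrm{poly}}$. For Theorem 8 this follows from the rationality of $K$. For Theorem 4, a finite $\mathcal C(\alpha)$ forces $\alpha\in\mathrm{conv}\{\mathbf 1_T:\det K_T>0\}$ by separation. Then $\mathcal C(\alpha)$ is at least the logarithm of the smallest positive minor. Hence some $\omega$ of polynomial bit length costs at most any prescribed fraction of $\zeta$ in $\log D(S)$.

**Evaluating $f$.** The value $f(z)$ is the coefficient of $t^r$ in $\det(\mathrm{Id}+t\,\mathrm{diag}(z)K)$. Since $f$ is affine in each variable, its partial derivatives are differences of such values.

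**Proof of Proposition 3.** Let $Q$ be the feasible polytope of (1). Set $\tau=\zeta/(4\Lambda+2n)$ and $Q_\tau=(1-\tau)Q+\tau u$. By concavity and (2), the maximum of $G$ on $Q_\tau$ is at least $\log\mathrm{OPT}-\zeta/2$. Points of $Q_\tau$ violate the side constraints by at most $n\tau\le\zeta$.

In the definition of $\mathcal C$ we may take $\sum_i\theta_i=0$, by homogeneity. For such $\theta$ and for $(x,\alpha)\in Q_\tau$,
$$
\log f(e^\theta)-\langle\alpha,\theta\rangle\ \ge\ -\Lambda+\tau\max_{|T|=r}\theta(T)\ \ge\ -\Lambda+\frac\tau n\|\theta\|_\infty .
$$
The infimum is thus attained with $\|\theta\|_\infty\le2n\Lambda/\tau$. So $G$ has a polynomial Lipschitz constant on $Q_\tau$, and it can be evaluated to any precision by convex minimization over a box. The ellipsoid method maximizes such a concave function over an explicit rational polytope to within $\zeta/2$ in polynomial time (Grötschel et al., 1988). ∎

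**Finite precision in Figure 1.** The objective in (4) is strongly convex with condition number $N^{O(1)}$. We can therefore compute the gradients and Hessians of $\Psi_I$ and $\Phi$ to accuracy $h^3$ in polynomial time.

Consider the resulting rational approximations of
$$
\nabla^2\Psi_I-(2N^{-2}-h)\,\mathrm{Id}\qquad\text{and}\qquad h\,\mathrm{Id}-\nabla^2\Phi .
$$
They are positive definite on the subspaces found in Secs. 5.2 and 5.3. Symmetric Gaussian elimination finds rational subspaces, of at least the same dimensions, on which they are positive definite.

Intersect these subspaces with the linear conditions, using the approximate gradients. Normalize a vector of the intersection to accuracy $h^3$, and round the new iterate to multiples of $h^4$. The rounding keeps all bit lengths polynomial.

These changes add an error of $N^{O(1)}h^3$ per step to the estimates for $\Psi_I$, $\Phi$, $x([n])$ and $Ax$. This is the order of the Taylor remainders already allowed. Over the whole walk the error is $N^{O(1)}h\le N^{-4}$, which the bounds above absorb.
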